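\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{observ}{Observation}[section]
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\LOCAL}{$\mathcal{LOCAL}$}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}

\title{Removing Global Knowledge without Pruning:\\
A Characterization of Deterministic Uniform Local Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A local algorithm is \emph{uniform} if it uses no bound on a global parameter,
such as the number of nodes $n$ or the maximum degree $\Delta$. Korman, Sereni
and Viennot showed how to dispense with such bounds for problems that have a
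pruning algorithm. We give a condition that is necessary as well as
sufficient. It concerns deterministic \LOCAL{} algorithms whose nodes halt when
they output, on any family of instances closed under induced subgraphs.

A problem has a uniform algorithm exactly when its solutions can be read off
locally checkable labels, of unrestricted size, for which a \emph{non-uniform}
algorithm can fill in missing labels without changing distant ones. The two
running times agree up to a constant factor when they are bounded by a sum of
unbounded non-decreasing functions of the individual parameters. Moreover, up to
a factor $\tO(\log^2 m)$, where $m$ is the largest identity, the uniform
complexity of a problem as a function of $m$ is a purely combinatorial quantity:
the least mending radius of such a labeling.

We also remove all global knowledge from two coloring problems with tight
palettes. A $(\Delta+1)$-edge-coloring can be found uniformly in time
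$\poly(\Delta)\cdot\tO(\log^3 m)$. For every fixed $k$, a graph of chromatic
number $\chi$ can be colored uniformly with $k(\chi-1)+1$ colors in time
$n^{1/k}\cdot\tO(\log^5 n)\cdot\log^* m$. For fixed $\chi\ge2$, this matches, up
to the logarithmic factors, a lower bound that holds even when $n$ is known.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

In the \LOCAL{} model, a fast algorithm lets each node see only a small part of
the network. Yet the code of most algorithms mentions the size of the whole
network, if only to say when to stop. Korman, Sereni and Viennot~\cite{KSV}
asked when this can be avoided. Their method runs a given algorithm with larger
and larger guesses for the unknown parameters. After each attempt, a
\emph{pruning algorithm} makes some of the outputs final. It must choose them so
that \emph{every} solution of the remaining instance fits together with them.

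This gluing requirement suits greedy problems such as maximal independent set
(MIS) and maximal matching. It does not suit problems whose partial solutions
may fail to extend, and coloring is singled out in~\cite{KSV} as the difficult
case. On the other hand, some condition is needed, since there are problems for
which the knowledge of $n$ provably helps~\cite{BBKOPS}. So the question behind
that work remains: \emph{for which problems can global knowledge be removed?}

We answer this question for deterministic algorithms. A partial solution need
not extend as it is. It is enough that it can be completed by changes confined
to the vicinity of its missing part, and the algorithm making these changes may
use global knowledge freely. Conversely, every uniform algorithm gives rise to a
structure of this kind. Thus the ability to work without global knowledge and
the ability to repair locally are the same thing.

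\subsection{Previous Work}

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}\toprule
Problem & Parameters & Earlier work & This paper (uniform)\\\midrule
With a pruning algorithm & $\Gamma$ & uniform, $O(f)$ \cite{KSV} & \\
With a patching algorithm & $\Gamma$ & & $O(f)$, and a converse\\
$(\Delta+1)$-edge-coloring & $n,\Delta$ & $\poly(\Delta,\log n)$
 \cite{Ber,BD,Chr} & $\poly(\Delta)\,\tO(\log^3m)$\\
$(k(\chi-1)+1)$-coloring & $n$ & $\widetilde\Theta(n^{1/k})$ \cite{CDG}
 & $n^{1/k}\,\tO(\log^5n)\log^*m$\\\bottomrule
\end{tabular}
\caption{Deterministic algorithms. In the first two rows, $f$ is an additive
bound on the time of the given non-uniform algorithm. The integer $k$ is fixed
and $m$ is the largest identity.}\label{tab}
\end{table}

\paragraph{Uniform algorithms:}
The transformers of~\cite{KSV} cover MIS, maximal matching, ruling sets and
several coloring problems with at least $\Delta+1$ colors. Uniform randomized
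algorithms on grids and regular trees were studied, under their equivalent form
of finitary factors, by Greb\'ik and Rozho\v{n}~\cite{GR} and Brandt
\emph{et al.}~\cite{BCGGRV}. Balliu \emph{et al.}~\cite{BBKOPS} recently showed
that polynomial complexities on trees are very sensitive to what is known about
$n$. For instance, a problem of complexity $\Theta(n^{1/3})$ needs about
$n^{0.566}$ rounds, for infinitely many $n$, if the identities and the known
bound on $n$ can be as large as $n^3$. To our knowledge, no necessary and
sufficient condition for general problems was known.

\paragraph{Mending:}
The local repair of solutions goes back at least to Kutten and
Peleg~\cite{KP}. We use the notion of mending radius of Balliu
\emph{et al.}~\cite{BHMORS}. They showed that mendable problems are efficiently
solvable, and proved a converse for the $O(\log^*n)$-time problems on paths and
cycles. When the radius grows with $n$, the usual way of turning mending into an
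algorithm relies on knowing~$n$.

\paragraph{Coloring with few colors:}
Bernshteyn~\cite{Ber} gave the first $(\Delta+1)$-edge-coloring algorithm
running in time $\poly(\Delta,\log n)$. It was improved by
Christiansen~\cite{Chr} and by Bernshteyn and Dhawan~\cite{BD}. These algorithms
keep recoloring edges for a number of phases that depends on $n$ and $\Delta$.
Coiteux-Roy \emph{et al.}~\cite{CDG} color graphs of chromatic number $\chi$
with $k(\chi-1)+1$ colors in time $n^{1/k}\log^{O(1)}n$. For fixed $k$ and
$\chi\ge2$ they prove that $\Omega(n^{1/k})$ rounds are necessary, even for
randomized and quantum algorithms. Their algorithm does not use $\chi$, but it
does use~$n$.

\subsection{Our Results}

A \emph{refinement} of a problem is a locally checkable labeling from which a
solution can be read off. A \emph{patching algorithm} of time $t$ fills in the
holes of a partial labeling, and changes nothing at distance more than $t$ from
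them. The \emph{mending radius} is the distance up to which labels must be
changed in order to fill in a single hole. Sections~\ref{sec:pre}
and~\ref{sec:patch} contain the formal definitions. All algorithms in this paper
are deterministic, and nodes halt when they output.

\begin{theorem}\label{thm:main}
Let $\Pi$ be a problem and let $\cF$ be a family of instances closed under
induced subgraphs.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $\Gamma$ be a finite collection of non-decreasing parameters and let
$f$ be an additive function. Then $\Pi$ has a uniform algorithm of time
$O(f(\Gamma^*))$ on $\cF$ if and only if some refinement of $\Pi$ has a patching
algorithm that requires $\Gamma$ and has time $O(f)$.
\item Let $\rho\ge1$ be a non-decreasing function. If $\Pi$ has a uniform
algorithm of time $\rho(m)$, then some refinement has mending radius at most
$2\rho(m)+2$. If some refinement has mending radius at most $\rho(m)$, then
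$\Pi$ has a uniform algorithm of time $\rho(m)\cdot\tO(\log^2m)$.
\end{enumerate}
\end{theorem}

The theorem assumes neither that degrees are bounded nor that $\Pi$ itself is
locally checkable. If $\Pi$ is locally checkable, the theorem also holds in the
variant of the model where nodes keep relaying messages after their output
(Proposition~\ref{prop:relay}).

By part~(ii), a problem is uniformly solvable in polylogarithmic time if and only
if it has a refinement of polylogarithmic mending radius. The latter condition
mentions no algorithm. The equivalence is special to uniform algorithms:
Section~\ref{sub:neg} gives a problem that takes $O(\log n)$ rounds when $n$ is
known, and all of whose refinements have almost linear mending radius.

We then turn to coloring (see Table~\ref{tab}).

\begin{theorem}\label{thm:col}
\mbox{}
\begin{enumerate}[label=\textup{(\roman*)}]
\item There is a uniform algorithm that finds a $(\Delta+1)$-edge-coloring of
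every simple graph in time $\poly(\Delta)\cdot\tO(\log^3m)$.
\item For every fixed integer $k\ge1$, there is a uniform algorithm that colors
every graph $G$ with at most $k(\chi(G)-1)+1$ colors in time
$n^{1/k}\cdot\tO(\log^5n)\cdot\log^*m$.
\end{enumerate}
\end{theorem}

Part~(i) is an application of our transformer. Part~(ii) needs a separate
argument, which gives a uniform network decomposition with $k$ colors and
diameter $O(n^{1/k}\log^3n)$ (Theorem~\ref{thm:nd}). It shows that the polynomial
loss found in~\cite{BBKOPS} does not affect approximate graph coloring.

\section{Preliminaries}\label{sec:pre}

\paragraph{General definitions:}
Graphs are finite and simple. For a node or a set of nodes $S$, we write
$B_G(S,r)$ for the set of nodes within distance $r$ of $S$, and also for the
subgraph that it induces. We put $N[S]=B_G(S,1)$. When a sequence of graphs
$G_1,G_2,\dots$ is given, $B_i$ abbreviates $B_{G_i}$. The notation $\tO(g)$
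hides factors polylogarithmic in $g$. In time bounds, $\log$ and $\log^*$ are
taken to be at least~$1$.

\paragraph{Problems and instances:}
An \emph{instance} is a graph $G$ with an input at each node. Each input contains
a positive integer, the \emph{identity} of the node, and identities are distinct.
The largest one is $m$, so $n\le m$. Under the customary assumption that
$m=n^{O(1)}$, one may read $\log n$ for $\log m$. Our algorithms do not need to
know the exponent. A \emph{problem} specifies which assignments of outputs to the
nodes of an instance are solutions. Families of instances are always closed
under induced subgraphs, the inputs being inherited.

\paragraph{Parameters and functions:}
We follow the terminology of~\cite{KSV}. A \emph{non-decreasing parameter}
assigns a non-negative integer to each instance and does not increase on passing
to an induced subgraph. Examples are $n$, $m$ and $\Delta$. For a collection
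$\Gamma$ of $\ell$ such parameters, $\Gamma^*$ is the vector of their values on
the instance at hand. A \emph{guess} is a vector $\gamma\in\mathbf N^\ell$. It is
\emph{good} for an instance if $\gamma\ge\Gamma^*$ in every coordinate. A
function of one variable is \emph{ascending} if it is non-decreasing and
unbounded; we take its values to be at least $1$. A function is \emph{additive}
if it has the form $f_1(x_1)+\dots+f_\ell(x_\ell)$ with every $f_j$ ascending.

\paragraph{Local algorithms:}
The initial state $s_0(v)$ of a node is a function of its input. In every round
each node reads the states of its neighbors, so that
\[
s_{t+1}(v)=F\bigl(s_t(v),\{s_t(u):u\text{ adjacent to }v\}\bigr)
\]
for an arbitrary function $F$. In particular, $s_t(v)$ depends only on
$B_G(v,t)$. Some states are \emph{halting}. A halting state specifies an output
and is never changed by $F$. The \emph{running time} is the first time at which
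all states are halting. An algorithm that \emph{requires} $\Gamma$ is given the
same guess $\gamma$ at all nodes. It has time $f$ if it is stopped after
$f(\gamma)$ rounds and behaves correctly whenever $\gamma$ is good. A
\emph{uniform} algorithm is given no guess.

\paragraph{Synchronicity and time complexity:}
Our algorithms consist of steps, each of which is a local algorithm on an induced
subgraph. A node skips the steps in which it takes no part, so different nodes
may begin a step at different times. We use the $\alpha$
synchronizer~\cite{Awe}: a node performs round $r+1$ of a step once its neighbors
in that step have performed round $r$ or have finished the step. If all
participants are ready at time $\tau$, then a step of running time $T$ is over at
time $\tau+T$. Hence the total time is at most the sum of the times of the steps
that have participants.

A step may also run on a virtual graph whose nodes are some of the real nodes,
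two of them being adjacent when they are within distance $r$. This slows it down
by a factor $O(r)$. Each real node relays messages until all virtual nodes within
distance $r$ have finished.

\paragraph{Schedules:}
A \emph{schedule} for $f$ is a sequence of guesses $\gamma_1,\gamma_2,\dots$ and
positive integers $t_1\le t_2\le\cdots$ such that $f(\gamma_i)\le t_i$ for all
$i$, and every instance has a good guess in the sequence. If $\gamma_s$ is the
first good guess for an instance, then the \emph{cost} of the schedule on this
instance is $t_1+\dots+t_s$. The next observation restates two constructions
of~\cite{KSV}.

\begin{observ}\label{obs:sched}
Let $f^*=f(\Gamma^*)$. An additive function $f$ has a schedule of cost $O(f^*)$.
A product $f=f_1(x_1)f_2(x_2)$ of ascending functions has a schedule of cost
$O(f^*\log f^*)$.
\end{observ}

\begin{proof}
Let $p_j(x)$ be the largest integer $p$ with $f_j(p)\le x$. Guesses with an
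undefined coordinate are omitted below. In the additive case, list
$(p_1(2^i),\dots,p_\ell(2^i))$ with time $\ell2^i$, for $i=1,2,\dots$. In the
product case, list for each $i$ the guesses $(p_1(2^j),p_2(2^{i+1-j}))$,
$0\le j\le i$, with time $2^{i+1}$. In both cases a good guess appears as soon as
$2^i\ge f^*$.
\end{proof}

\paragraph{Network decompositions:}
A \emph{$(c,d)$-decomposition} gives each node one of $c$ colors so that every
connected component of a color class has diameter at most $d$. These components
are the \emph{clusters}. We use the following result of Ghaffari and
Grunau~\cite[Theorem~1.1]{GG}: given a number $N\ge m$, an
$(O(\log N),O(\log N))$-decomposition can be computed deterministically in
$\tO(\log^2N)$ rounds.

\section{Patching Algorithms}\label{sec:patch}

\subsection{Overview}

With pruning, the nodes served by a small guess decide first, and the rest of the
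network has to live with their decision. We reverse this order. A node whose
surroundings look small steps aside and lets the rest of the network solve the
problem without it. It then returns, and the solution is adjusted around it. The
adjustment only involves a region for which the small guess is good, so a
non-uniform algorithm can carry it out.

\subsection{Definition and Examples}

A \emph{labeling} assigns a finite string to each node. A \emph{checker} is a
rule by which a node $v$ accepts or rejects, given the ball $B_G(v,1)$ with its
inputs and labels. A labeling is \emph{valid} if every node accepts. A
\emph{refinement} of a problem $\Pi$ on $\cF$ consists of a checker and a map from
labels to outputs that sends every valid labeling of an instance in $\cF$ to a
solution.

In a \emph{partial labeling} some nodes, the \emph{holes}, have no label. A node
$v$ is \emph{checked} if $N[v]$ contains no hole. A partial labeling is
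\emph{consistent} if every checked node accepts. Fix a refinement.

\begin{itemize}
\item A \textbf{patching algorithm} of time $f$ is an algorithm that requires
$\Gamma$ and receives a partial labeling $y$ as an additional input. If $G\in\cF$,
the guess $\gamma$ is good and $y$ is consistent, then after $f(\gamma)$ rounds it
returns a valid labeling that agrees with $y$ at every node whose distance from
the holes exceeds $f(\gamma)$.
\item The \textbf{mending radius} on an instance $G$ is the least $\rho$ with the
following property. For every consistent partial labeling $y$ and every hole $v$,
there is a consistent partial labeling that agrees with $y$ outside
$B_G(v,\rho)$ and whose holes are those of $y$ other than $v$.
\end{itemize}

A patching algorithm remains one if its time bound is increased.

\paragraph{The MIS problem:}
Take the usual checker. Given a consistent partial labeling, keep the selected
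nodes that have no selected neighbor, and set them aside together with their
neighbors. This is the pruning rule of~\cite{KSV}. The remaining nodes lie within
distance $2$ of the holes. Running any non-uniform MIS algorithm on them
therefore gives a patching algorithm. A single hole can be filled greedily, so
the mending radius is constant. As MIS needs $\Omega(\log n/\log\log n)$
rounds~\cite{BBHORS}, the factor $\tO(\log^2m)$ in Theorem~\ref{thm:main}(ii)
cannot be replaced by $o(\log m/\log\log m)$.

\paragraph{Mendable problems:}
The next lemma is the standard simulation of a sequential local
process~\cite{GKM}.

\begin{lemma}\label{lem:mend}
Suppose that a refinement has mending radius at most $\rho(m)$, where $\rho\ge1$
is non-decreasing. Then it has a patching algorithm that requires $m$ and has
time $\rho(N)\cdot\tO(\log^2N)$ with the guess $N$.
\end{lemma}

\begin{proof}
Let $\rho=\lceil\rho(N)\rceil$. Filling a hole $v$ changes labels only in
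$B(v,\rho)$, and a suitable change can be found by inspecting $B(v,\rho+2)$. Join
two holes if they are within distance $2\rho+2$, and compute an
$(O(\log N),O(\log N))$-decomposition of this virtual graph. Treat the colors in
order. Each cluster of the current color gathers its surroundings and fills its
holes one after the other, in $O(\rho\log N)$ rounds. No cluster changes a label
that another cluster of the same color inspects. So the labeling stays
consistent, and at the end it has no holes.
\end{proof}

\subsection{Patching with Locally Good Guesses}

A patching algorithm comes with a guarantee only when its guess is good for the
whole instance. The next lemma shows that the guess need only be good near the
holes.

\begin{lemma}\label{lem:local}
Let $\cP$ be a patching algorithm of time $f$, let $\gamma$ be a guess, and let
$t\ge f(\gamma)$ be a positive integer. Let $y$ be a consistent partial labeling
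of $G\in\cF$ with set of holes $K$. Suppose that $\gamma$ is good for
$B_G(u,2t+3)$ for every $u\in K$. Run $\cP$ on $(G,y)$ with the guess $\gamma$.
Let $z$ be its result on $B_G(K,t)$, and let $z=y$ elsewhere. Then $z$ is valid.
\end{lemma}

\begin{proof}
Let $v$ be a node. If $\dist(v,K)\ge t+2$, then $v$ is checked in $y$ and $z=y$ on
$N[v]$, so $v$ accepts.

Otherwise, choose $u\in K$ within distance $t+1$ of $v$, and let
$H=B_G(u,2t+3)$. Restrict $y$ to $H$ and erase the labels at distance exactly
$2t+3$ from $u$. Call the result $y_H$. A node checked in $y_H$ has the same
labeled ball of radius $1$ in $H$ as in $G$, so $y_H$ is consistent. Since
$H\in\cF$ and $\gamma$ is good for $H$, running $\cP$ on $(H,y_H)$ gives a valid
labeling $z_H$.

Let $w\in N[v]$. The ball $B_G(w,t)$ lies in $B_G(u,2t+2)$, so it is the same
labeled ball in $(G,y)$ and in $(H,y_H)$. If $w\in B_G(K,t)$, this gives
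$z(w)=z_H(w)$. If not, the ball contains no hole, and the definition of a
patching algorithm gives $z_H(w)=y(w)=z(w)$. Thus $z=z_H$ on $N[v]$, and $v$
accepts.
\end{proof}

\section{The General Method}

Section~\ref{sub:trans} turns patching algorithms into uniform algorithms, and
Section~\ref{sub:conv} goes the other way. Together they prove
Theorem~\ref{thm:main}. We then discuss the convention on halting, and give a
problem to which the method cannot apply.

\subsection{The Transformer}\label{sub:trans}

Let $\cP$ be a patching algorithm of time $f$, and let $(\gamma_i,t_i)$ be a
schedule for $f$. The uniform algorithm $\pi$ has two parts. Peeling a graph and
treating the layers in reverse order is a familiar
pattern~\cite{BE,MR}; here the layers are defined by the guesses.

\begin{description}
\item[Descent.] Let $G_1=G$. For $i=1,2,\dots$, let $K_i$ be the set of nodes $u$
of $G_i$ such that $\gamma_i$ is good for $B_i(u,2t_i+3)$, and let
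$G_{i+1}=G_i-K_i$.
\item[Ascent.] Step $i$ is run on $G_i$. It takes the labeling $z_{i+1}$ of
$G_{i+1}$, regards it as a partial labeling of $G_i$ with holes $K_i$, and applies
$\cP$ as in Lemma~\ref{lem:local}, with $\gamma=\gamma_i$ and $t=t_i$. The result
is $z_i$.
\end{description}

A node of $K_j$ performs steps $1,\dots,j$ of the descent, and then steps
$j,\dots,1$ of the ascent. It can enter step $j$ of the ascent at once, because it
is a hole there, and the synchronizer makes it wait for its neighbors as needed.
It halts with the output determined by its label in $z_1$. No node has to learn
how deep the descent went elsewhere.

\begin{theorem}\label{thm:trans}
Algorithm $\pi$ is uniform and solves $\Pi$ on $\cF$. Its running time is at most
a constant times the cost of the schedule.
\end{theorem}

\begin{proof}
Let $\gamma_s$ be the first good guess for $G$. It is good for every induced
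subgraph, so $G_{s+1}$ is empty and its empty labeling is valid. Suppose that
$z_{i+1}$ is valid on $G_{i+1}$. A node of $G_i$ whose closed neighborhood avoids
$K_i$ has the same ball of radius $1$ in $G_i$ and in $G_{i+1}$. Hence $z_{i+1}$
is a consistent partial labeling of $G_i$, and $z_i$ is valid by
Lemma~\ref{lem:local}. By induction $z_1$ is valid on $G$, so the outputs form a
solution. Step $i$ of either part takes $O(t_i)$ rounds, and no step with $i>s$
has participants.
\end{proof}

\subsection{The Converse}\label{sub:conv}

To obtain a refinement from an algorithm, we let each node record its
computation. Such records are classical in self-stabilization~\cite{AV,LSW}. In
our setting no bound on their length is available to the checker. A partial
labeling may therefore contain arbitrarily long false records, and we must show
that a hole can be filled without following them far. For this we allow
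unfinished records, provided that each one can name a reason for being
unfinished.

\begin{theorem}\label{thm:conv}
Let $\cU$ be a uniform algorithm for $\Pi$ on $\cF$. There is a refinement of
$\Pi$ with the following properties, on every instance $G\in\cF$, where $T$ is the
running time of $\cU$ on $G$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item There is exactly one valid labeling, and it is computed by running $\cU$.
\item Every consistent partial labeling agrees with it at all nodes at distance
more than $T+1$ from the holes.
\item The mending radius is at most $2T+2$.
\end{enumerate}
\end{theorem}

\begin{proof}
A \emph{history} is a sequence $(h_0,h_1,\dots)$ of states of $\cU$ of one of two
kinds. Either it is finite, possibly empty, and has no halting state. Or it is
infinite, has a halting state, and is constant from the first such state on. Both
kinds have finite descriptions. The labels are histories, and a node $v$ accepts
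if the following hold.
\begin{enumerate}[label=(C\arabic*)]
\item If $h_0(v)$ exists, it is the initial state of $v$.
\item If $h_{t+1}(v)$ exists, and $h_t(u)$ exists for every neighbor $u$, then
$h_{t+1}(v)$ is obtained from $h_t(v)$ and these states by the transition function
of $\cU$.
\item If the history of $v$ is finite, then some neighbor has a strictly shorter
history.
\end{enumerate}
An infinite history is mapped to the output of its halting state, and a finite one
to an arbitrary output. In a valid labeling no history is finite, as a shortest
one would violate (C3). By (C1) and (C2), each node then carries its true
sequence of states. This labeling is indeed valid, which proves~(a).

For a set $X$ of nodes, let $c_X(u)$ be the prefix of the true history of $u$ that
can be computed when the nodes of $X$ stay silent. Precisely, $c_X(u)$ is empty
for $u\in X$. For $u\notin X$ it has entry $0$. It has entry $t+1$ if it has entry
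$t$ and either that entry is halting, or $c_X(w)$ has entry $t$ for every neighbor
$w$. Since all true states at time $T$ are halting, two facts follow.
\begin{enumerate}[label=(F\arabic*)]
\item If $c_X(u)$ is finite, its length is at most $T$. If in addition
$u\notin X$, then $c_X$ is strictly shorter at some neighbor of $u$.
\item The history $c_X(u)$ depends on $X$ only through $X\cap B(u,T)$. If this
set is empty, $c_X(u)$ is the entire true history.
\end{enumerate}

Let $y$ be a consistent partial labeling with holes $H$, and let $X=N[H]$ be the
set of unchecked nodes. We assert that
\begin{equation}\label{eq:prefix}
c_X(u)\text{ is a prefix of }y(u)\text{ for every }u\notin H.
\end{equation}
Only the nodes $u\notin X$ matter, and they all accept. We compare the entries by
induction on their index. By (C3), $y(u)$ is not empty, and (C1) settles entry
$0$. Suppose that $c_X(u)$ has entry $t+1$. By induction, $y(u)$ has the true entry
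$t$. If it is halting, we are done. Otherwise every neighbor has entry $t$ in
$c_X$, and hence has the true entry $t$ in $y$. So all neighbors have length at
least $t+1$ in $y$, and by (C3) the length of $y(u)$ is not $t+1$. Thus $y(u)$ has
entry $t+1$, which is the true one by (C2). This proves~\eqref{eq:prefix}, and (b)
follows from (F2).

To prove (c), let $v\in H$. Put $H'=H\setminus\{v\}$, $X'=N[H']$ and $c=c_{X'}$.
For each $u\notin X'$ with $c(u)$ finite, use (F1) to choose a neighbor $p(u)$ at
which $c$ is strictly shorter. Note that $p(u)\notin H'$. Let $W$ be the smallest
set that contains $B(v,T+2)\setminus H'$ and is closed under $p$, where $p$ is
defined. Lengths decrease along $p$, so $W\subseteq B(v,2T+2)$. Define $y'=c$ on
$W$ and $y'=y$ elsewhere. The holes of $y'$ are $H'$, and it remains to show that
$y'$ is consistent.

The sets $X$ and $X'$ differ only inside $N[v]$. By (F2), we have $c(u)=c_X(u)$
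whenever $\dist(u,v)\ge T+2$. With~\eqref{eq:prefix}, this shows the following
for every $u\notin H'$: the history $c(u)$ is a prefix of $y'(u)$, and if
$\dist(u,v)\ge T+2$, then $y'(u)$ is a prefix of $y(u)$. Now let $u\notin X'$.

Suppose that $u\in W$. Then (C1) is clear, and $p(u)\in W$ is a witness for (C3).
If $c(u)$ has entry $t+1$, then either its entry $t$ is halting, or every neighbor
has its true entry $t$ in $c$ and therefore in $y'$. In both cases (C2) holds.

Suppose that $u\notin W$. Then $\dist(u,v)\ge T+3$, so $u$ was checked in $y$ and
accepted. Its own label is unchanged, and the labels of its neighbors have been
replaced by prefixes. This preserves (C1), (C2) and (C3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In part (i), a patching algorithm gives a uniform algorithm by
Theorem~\ref{thm:trans} and Observation~\ref{obs:sched}. Conversely, let $\cU$ be
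uniform with time at most $Cf(\Gamma^*)$, and take the refinement of
Theorem~\ref{thm:conv}. Given a guess $\gamma$, ignore the partial labeling, run
$\cU$ for $\lceil Cf(\gamma)\rceil+1$ rounds and return the histories. By (a) and
(b), this is a patching algorithm.

The first statement of part (ii) is Theorem~\ref{thm:conv}(c). The second follows
from Lemma~\ref{lem:mend} and part (i), since $\rho(N)\cdot\tO(\log^2N)$ is an
ascending bound.
\end{proof}

\subsection{Nodes that Keep Relaying}

One may also let a node write its final output and then continue to take part in
the computation. The running time is then the time of the last output. This is
the convention behind finitary factors. When the running time is known in advance
the two conventions are plainly equivalent, but for uniform algorithms an argument
is needed. Call $\Pi$ \emph{locally checkable} if its solutions on $\cF$ are
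exactly the valid labelings for some checker.

\begin{proposition}\label{prop:relay}
Let $\Pi$ be locally checkable and let $f$ be additive. If $\Pi$ has a uniform
algorithm $\cU$ of time $f(\Gamma^*)$ whose nodes keep relaying, then it has a
uniform algorithm of time $O(f(\Gamma^*))$ whose nodes halt.
\end{proposition}

\begin{proof}
Take a schedule $(\gamma_i,t_i)$ from Observation~\ref{obs:sched}. Let $G_1=G$.
Let $K_i$ be the set of nodes $u$ of $G_i$ such that $\gamma_i$ is good for
$B_i(u,t_i)$, and let $G_{i+1}=B_i(V(G_i)\setminus K_i,\,t_i+2)$. If $u\in K_i$,
then $\cU$, run on $G_i$, writes an output at $u$ by time $t_i$, because it does so
on the instance $B_i(u,t_i)$. Let $i(u)$ be the first index with $u\in K_{i(u)}$.
The node $u$ adopts the output that $\cU$ gives it on $G_{i(u)}$, and it halts when
it drops out of the sequence $G_1,G_2,\dots$. The graph after the first good guess
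is empty, so the running time is $O(f(\Gamma^*))$.

Fix a node $v$, and choose $w\in N[v]$ with $j=i(w)$ as large as possible. For
$l<j$ we have $w\notin K_l$, so $G_{l+1}$ contains $B_l(w,t_l+2)$. By induction on
$l$, the graph $G_j$ contains $N[v]$. As the $t_l$ are non-decreasing, the same
induction shows that it contains $B_{i(u)}(u,t_{i(u)})$ for every $u\in N[v]$. Thus
the outputs adopted on $N[v]$ are those of $\cU$ on $G_j$, and $v$ accepts.
\end{proof}

\subsection{A Problem that Needs Global Knowledge}\label{sub:neg}

Suppose that the inputs orient the edges. Let $P$ be the transition matrix of the
random walk that follows the orientation and dies at sinks. The unnormalized
PageRank of a node is
\[
x(v)=\sum_{t\ge0}2^{-t}\sum_uP^t(u,v),
\]
and the task is to output $x(v)$ within a factor $2$. Given $N\ge n$, the terms with
$t\le\lceil\log_2N\rceil$ suffice, since they sum to at least $1$ and the others to
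at most $1$. This takes $O(\log N)$ rounds.

Now take a directed path with identities $1,\dots,n$ and last node $v$. Here
$x(v)<2$. Giving the first node $2^{n+4}$ new in-neighbors raises $x(v)$ above
$16$ and does not change $B(v,n-1)$. So a uniform algorithm needs $n$ rounds on the
path. By Theorem~\ref{thm:main}(ii), every non-decreasing bound $\rho(m)$ on the
mending radius of a refinement satisfies $\rho(m)\ge m/\tO(\log^2m)$.

\section{Uniform Coloring Algorithms}

\subsection{Uniform $(\Delta+1)$-edge-coloring}

We use a theorem of Christiansen~\cite{Chr}, in the form stated
in~\cite[Theorem~2.2]{BD}. Consider a proper partial $(\Delta+1)$-edge-coloring of
an $n$-node graph of maximum degree $\Delta$, and an uncolored edge $e$. Then $e$
can be added to the colored edges by recoloring a subgraph that contains $e$ and
has at most $\poly(\Delta)\log n$ edges. We may take this subgraph to be
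connected, by keeping only the component of $e$. When $n$ and $\Delta$ are known,
the time bound below follows directly from this theorem and~\cite{GG}. What is new
is that neither parameter is needed.

\begin{proof}[Proof of Theorem~\ref{thm:col}(i)]
The label of a node assigns a positive integer to each incident edge. A node
accepts if these colors are distinct and agree with the labels of its neighbors.
The checker cannot verify the bound $\Delta+1$. We shall instead build a patching
algorithm that, on an instance $H$ with good guesses, introduces no color above
$\Delta(H)+1$.

Let $D$ and $N$ be good guesses for $\Delta(H)$ and $m(H)$, and consider a
consistent partial labeling. Keep the colors of the edges whose two ends are
checked, and uncolor the others. This gives a proper partial coloring, possibly
with some colors above $\Delta(H)+1$. Let $e$ be an uncolored edge. Delete the
edges with such large colors, and add a disjoint star so that the maximum degree is
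again $\Delta(H)$. Christiansen's theorem now shows that $e$ can be colored by
changing edges within distance $\rho=\poly(D)\log N$ of $e$, writing only colors
up to $\Delta(H)+1$. These do not conflict with the deleted edges.

The algorithm does not know $\Delta(H)$. Among all ways of coloring $e$ by changes
within distance $\rho$, it chooses one that minimizes the largest color written.
The uncolored edges are scheduled as in Lemma~\ref{lem:mend}, each being handled by
one of its ends. We obtain a patching algorithm of time
$\poly(D)\cdot\tO(\log^3N)$.

Apply Theorem~\ref{thm:trans} with the schedule for products from
Observation~\ref{obs:sched}. The additional factor $O(\log\Delta+\log\log m)$ is
absorbed in the stated bound. The result is a proper edge-coloring of $G$. By the
proof of Lemma~\ref{lem:local}, each label of $z_i$ is either a label of
$z_{i+1}$, or is returned by the patching algorithm on an induced subgraph $H$, with
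good guesses and with part of $z_{i+1}$ as input. Since $\Delta(H)\le\Delta(G)$,
induction shows that no color exceeds $\Delta(G)+1$.
\end{proof}

\subsection{Uniform Network Decomposition with $k$ Colors}

When $n$ is known, a decomposition with $k$ colors is obtained by growing
balls~\cite{Awe,LS}. Clusters of radius about $n^{1/k}\log n$ cover all but an
$n^{-1/k}$ fraction of the nodes, and $k$ repetitions leave nothing. Guessing $n$
with a fresh palette for every guess would use an unbounded number of colors. So
all scales must share the same $k$ colors. The difficulty is that the nodes left
over at a small scale are far too numerous for a large scale, while those left over
at a large scale may crowd into a single small ball. We handle this by moving a
leftover node to a larger scale only when enough leftover nodes of larger scales
are nearby to pay for it.

\begin{theorem}\label{thm:nd}
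For every fixed integer $k\ge1$, there is a uniform algorithm that computes a
$(k,O(n^{1/k}\log^3n))$-decomposition of every graph in time
$n^{1/k}\cdot\tO(\log^5n)\cdot\log^*m$.
\end{theorem}

We first dispose of the easy case of logarithmically many colors, which serves for
scheduling.

\begin{lemma}\label{lem:nd}
There is a uniform algorithm that computes an
$(O(\log n),O(\log n))$-decomposition in time $\tO(\log^2n)\cdot\log^*m$.
\end{lemma}

\begin{proof}
In phase $j=1,2,\dots$, let $N=2^{2^j}$. Let $t=\tO(\log^2N)$ exceed both the
running time and the diameter bound of the algorithm of~\cite{GG} for $N$. In the
graph of remaining nodes, compute numbers of size $O(n^2)$ that differ at nodes
within distance $4t$. The uniform $O(\Delta^2)$-coloring algorithm
of~\cite[Section~5.2]{KSV}, applied to a power of the graph, does this in time
$O(t\log^*m)$. The nodes whose number is at most $N$ then run the algorithm
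of~\cite{GG} on the subgraph they induce, with these numbers as identities and with
a fresh palette, and halt.

In that subgraph, the ball of radius $2t$ around a node $v$ is a legal input for
the bound $N$. The run on this ball and the actual run agree within distance $t$ of
$v$. Hence $v$ has the same cluster in both, and its diameter is $O(\log N)$. No
node remains once $N$ exceeds a constant times $n^2$. The palette sizes and the
running times grow geometrically with $j$, which gives the stated bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nd}]
For $i\ge1$ and $0\le t\le k$, put
\[
r_i=2^i,\qquad
\varepsilon_i=r_i^{k/r_i}-1,\qquad
\theta_i=i(i+1)\varepsilon_i,\qquad
b_{t,i}=\tfrac12\,\theta_i^{\,t-k},\qquad
\lambda_t=9^{k-t}.
\]
Since $\varepsilon_i\ge(\ln2)/r_i$, we have $\theta_i\ge1/r_i$, and so
\begin{equation}\label{eq:b}
b_{t,i}\le r_i^k=(1+\varepsilon_i)^{r_i}.
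\end{equation}
Let $s$ be the least index with $b_{0,s}\ge n$. It is used only in the analysis.
As $\theta_i=O(i^3/r_i)$, we have $r_s=O(n^{1/k}\log^3n)$.

\paragraph{The scales.}
Let $G_1=G$ and $U_1=V(G)$. For $i\ge1$, define
\[
U_{i+1}=\{u\in U_i:\ |B_i(u,\lambda_0r_i)|>b_{0,i}\},\qquad
G_{i+1}=B_i(U_{i+1},\,k\lambda_0r_i).
\]
Then $U_{s+1}$ and $G_{s+1}$ are empty. All communication at scale $i$ will take
place in $G_i$.

\paragraph{The invariant.}
The algorithm goes through levels $t=0,\dots,k-1$, each of which produces the
clusters of one color. At the start of level $t$, let $X$ be the set of nodes not
yet in a cluster. Each of them has a \emph{rank}, a positive integer, and
$X^{\ge i}$ is the set of those of rank at least $i$. We maintain the following for
every $i$.
\begin{enumerate}[label=(I\arabic*)]
\item $X^{\ge i+1}\subseteq B_i(U_{i+1},\,t\lambda_0r_i)$.
\item If $x\in X$ has rank $i$, then
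$|X^{\ge i}\cap B_i(x,\lambda_tr_i)|\le b_{t,i}$.
\end{enumerate}
By (I1), the set $X^{\ge i}$ lies in $G_i$, and no rank exceeds $s$. For $t=0$, let
the rank of $u$ be the largest $i$ with $u\in U_i$. Both conditions then hold. Once
they are established for $t=k$, the set $X$ must be empty, because $b_{k,i}=1/2$
and the set in (I2) contains $x$ itself.

Fix $t<k$, and write $\lambda=\lambda_{t+1}$ and $a_i=\varepsilon_ib_{t,i}>0$.

\paragraph{Carving.}
For $i=1,2,\dots$, go through the nodes $x\in X$ of rank $i$ in any order, skipping
those already removed. Let $A_q$ be the ball of radius $q$ around $x$ in the graph
induced by the nodes of $X$ not yet removed. All these nodes have rank at least
$i$, so $|A_{r_i}|\le(1+\varepsilon_i)^{r_i}$ by (I2) and~\eqref{eq:b}. Hence there
is a least $q<r_i$ with $|A_{q+1}|\le(1+\varepsilon_i)|A_q|$. Make $A_q$ a cluster
with center $x$, put its boundary $A_{q+1}\setminus A_q$ in a set $Y^i$, and remove
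$A_{q+1}$.

The clusters of this level are pairwise non-adjacent and have diameter less than
$2r_s$. The nodes passed on to the next level form the disjoint union $Y$ of the
sets $Y^i\subseteq X^{\ge i}$. We write $Y^{\ge i}$ and $Y^{>i}$ for the union of
the $Y^j$ with $j\ge i$ and with $j>i$.

\begin{claim}\label{cl:sparse}
For every node $z$ of $G_i$, we have $|Y^i\cap B_i(z,3\lambda r_i)|\le a_i$.
\end{claim}

Consider the clusters carved at scale $i$ whose boundary meets this ball. If there
is none, we are done. Otherwise let $x$ be the center of one of them. All their
centers are within distance $(3\lambda+1)r_i$ of $z$ in $G_i$. So all these clusters
lie within distance $(6\lambda+3)r_i\le\lambda_tr_i$ of $x$. They are disjoint
subsets of $X^{\ge i}$, and by (I2) they have at most $b_{t,i}$ nodes in total.
Their boundaries therefore have at most $\varepsilon_ib_{t,i}$ nodes, as claimed.

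\paragraph{New ranks.}
Let $W_0=\emptyset$. For $i\ge1$, let
\[
W_i=\bigl\{x\in W_{i-1}\cup Y^i:\ |Y^{>i}\cap B_i(x,2\lambda r_i)|>i\,a_i\bigr\},
\]
and give the new rank $i$ to the other nodes of $W_{i-1}\cup Y^i$. The nodes of new
rank greater than $i$ are thus those of $W_i\cup Y^{>i}$. Since
$Y^{>i}\subseteq X^{\ge i+1}$ and $2\lambda\le\lambda_0$, condition (I1) gives
\begin{equation}\label{eq:inside}
W_i\cup Y^{>i}\subseteq B_i(Y^{>i},2\lambda r_i)
\subseteq B_i\bigl(U_{i+1},(t+1)\lambda_0r_i\bigr)\subseteq V(G_{i+1}).
\end{equation}
So $W_{i+1}$ is well defined, and (I1) holds at level $t+1$. Also $W_s$ is empty,
so every node of $Y$ receives a new rank. The next claim says that the nodes moved
to larger scales are paid for, however many scales they have crossed.

\begin{claim}\label{cl:charge}
For every $i\ge0$ and every $S\subseteq W_i$, we have
$|S|\le i\cdot|Y^{>i}\cap B_{i+1}(S,\lambda r_{i+1})|$.
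\end{claim}

We use induction on $i$, the case $i=0$ being trivial. Let $i\ge1$, and put
\[
Q=Y^i\cap B_i(S,\lambda r_i),\qquad Z=Y^{>i}\cap B_i(S,2\lambda r_i).
\]
The induction hypothesis gives $|S\cap W_{i-1}|\le(i-1)(|Q|+|Z|)$. The rest of $S$
lies in $Q$, so
\[
|S|\le i|Q|+(i-1)|Z|.
\]
Count the pairs in $Q\times Z$ at distance at most $3\lambda r_i$ in $G_i$. A node
of $Q$ is within distance $\lambda r_i$ of a node of $S\subseteq W_i$, and so it
belongs to more than $i\,a_i$ pairs. A node of $Z$ belongs to at most $a_i$ pairs,
by Claim~\ref{cl:sparse}. Therefore $i|Q|\le|Z|$, and $|S|\le i|Z|$. Finally,
by~\eqref{eq:inside}, a path of $G_i$ that has length at most
$2\lambda r_i=\lambda r_{i+1}$ and ends in $Y^{>i}$ lies in $G_{i+1}$. Hence
$Z\subseteq B_{i+1}(S,\lambda r_{i+1})$, and the claim follows.

\medskip
We can now verify (I2) at level $t+1$. Let $x$ have new rank $i$, and put
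$R=Y^{\ge i}\cap B_i(x,2\lambda r_i)$. Claim~\ref{cl:sparse} and the fact that
$x\notin W_i$ give $|R|\le(i+1)a_i$. A node of $B_i(x,\lambda r_i)$ with new rank at
least $i$ lies in $R$ or in $S=W_{i-1}\cap B_i(x,\lambda r_i)$.
Claim~\ref{cl:charge}, applied with $i-1$, gives $|S|\le(i-1)|R|$. So the number of
these nodes is at most
\[
i|R|\le i(i+1)a_i=\theta_ib_{t,i}=b_{t+1,i}.
\]
The invariant is restored, and after $k$ levels every node is in a cluster.

\paragraph{Running time.}
The algorithm first computes the scales. At each level it then performs the carving
steps $i=1,2,\dots$, followed by the ranking steps $i=1,2,\dots$. Every step of
index $i$ is run on $G_i$, and a node skips the indices beyond the last graph that
contains it. Computing $U_{i+1}$, $G_{i+1}$ or $W_i$ takes $O(r_i)$ rounds.

For carving step $i$, join two nodes of rank $i$ if they are within distance $2r_i$
in $G_i$, and apply Lemma~\ref{lem:nd} to this virtual graph. Each virtual cluster
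waits until the adjacent ones of smaller color have finished, and then treats its
nodes in turn. Treating $x$ involves only $B_i(x,r_i)$, so the outcome is that of
some sequential order. The step takes $r_i\cdot\tO(\log^2n)\cdot\log^*m$ rounds.
Summing over $i\le s$ and over the $k$ levels gives the stated bound.
\end{proof}

\subsection{Uniform Coloring with $k(\chi-1)+1$ Colors}

We pass from a decomposition to a coloring as in~\cite{CDG}, letting all clusters
share one color. The short argument is included to show that it uses no global
parameter.

\begin{proof}[Proof of Theorem~\ref{thm:col}(ii)]
Apply Theorem~\ref{thm:nd} to the graph in which two nodes are adjacent when they
are within distance $3$ in $G$. Distinct clusters of the same color are then at
distance at least $4$ in $G$. A cluster $C$ of color $j\in\{1,\dots,k\}$ gathers the
graph induced by $N[C]$ and computes an optimal coloring $\varphi_C$ of it, with
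colors $0,1,\dots$. To each $v\in N[C]$ with $\varphi_C(v)\ge1$ it offers the color
$k(\varphi_C(v)-1)+j$. A node takes the smallest color offered to it, or $0$ if it
has no offer. All colors lie in $\{0,\dots,k(\chi(G)-1)\}$.

Let $u$ and $v$ be adjacent. The cluster of $u$ makes an offer to at least one of
them, so they do not both take $0$. Suppose that they take the same positive color.
The two offers come from clusters of the same color at distance at most $3$, hence
from a single cluster $C$. Then $\varphi_C(u)=\varphi_C(v)$, which is impossible. The
additional time is proportional to the largest diameter of a cluster, plus a
constant.
\end{proof}

\section{Conclusion and Further Research}

\subsection{Refinements}
The refinement of Theorem~\ref{thm:conv} has labels of unbounded size, even when the
problem has finitely many labels and bounded degree. We do not know when finitely
many labels suffice. Theorem~\ref{thm:main} also gives no procedure for deciding
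whether a suitable refinement exists. Finally, the largest possible ratio between
uniform complexity and mending radius lies between $\Omega(\log m/\log\log m)$ and
$\tO(\log^2m)$, and it remains to be determined.

\subsection{Randomization and Message Size}
Our characterization concerns deterministic algorithms with unrestricted messages.
The converse does not extend directly to Las Vegas algorithms, since a partial
labeling could record unlucky random choices far from any hole. It also says nothing
about message size, since the labels are long. Exact conditions in these two
settings would be of interest.

\subsection{Coloring}
Approximate coloring keeps the exponent $1/k$ without any knowledge of $n$, whereas
the problems on trees studied in~\cite{BBKOPS} do not. Theorem~\ref{thm:main}(i),
applied with the parameters $n$ and $m$, expresses such differences in terms of
patching. It would be useful to be able to read them directly from the description
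of a problem.

\begin{thebibliography}{99}\small

\bibitem{Awe} Awerbuch, B.: Complexity of network synchronization.
J. ACM \textbf{32}, 804--823 (1985)

\bibitem{AV} Awerbuch, B., Varghese, G.: Distributed program checking: a paradigm
for building self-stabilizing distributed protocols. In: Proc. FOCS (1991)

\bibitem{BBHORS} Balliu, A., Brandt, S., Hirvonen, J., Olivetti, D., Rabie, M.,
Suomela, J.: Lower bounds for maximal matchings and maximal independent sets.
J. ACM \textbf{68}(5) (2021)

\bibitem{BBKOPS} Balliu, A., Brandt, S., Kuhn, F., Olivetti, D., Picavet, T.,
Schmid, G.: The distributed complexity landscape on trees depends on the knowledge
about the network size. arXiv:2605.12787 (2026)

\bibitem{BHMORS} Balliu, A., Hirvonen, J., Melnyk, D., Olivetti, D., Rybicki, J.,
Suomela, J.: Local mending. In: Proc. SIROCCO (2022)

\bibitem{BE} Barenboim, L., Elkin, M.: Sublogarithmic distributed MIS algorithm for
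sparse graphs using Nash-Williams decomposition.
Distrib. Comput. \textbf{22}, 363--379 (2010)

\bibitem{Ber} Bernshteyn, A.: A fast distributed algorithm for
$(\Delta+1)$-edge-coloring. J. Combin. Theory Ser. B \textbf{152}, 319--352 (2022)

\bibitem{BD} Bernshteyn, A., Dhawan, A.: Fast algorithms for Vizing's theorem on
bounded degree graphs. arXiv:2303.05408 (2023)

\bibitem{BCGGRV} Brandt, S., Chang, Y.-J., Greb\'ik, J., Grunau, C.,
Rozho\v{n}, V., Vidny\'anszky, Z.: Local problems on trees from the perspectives of
distributed algorithms, finitary factors, and descriptive combinatorics.
arXiv:2106.02066 (2021)

\bibitem{Chr} Christiansen, A.B.G.: The power of multi-step Vizing chains.
In: Proc. STOC (2023)

\bibitem{CDG} Coiteux-Roy, X., d'Amore, F., Gajjala, R., Kuhn, F., Le Gall, F.,
Lievonen, H., Modanese, A., Renou, M.-O., Schmid, G., Suomela, J.: No distributed
quantum advantage for approximate graph coloring. In: Proc. STOC (2024).
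arXiv:2307.09444

\bibitem{GG} Ghaffari, M., Grunau, C.: Near-optimal deterministic network
decomposition and ruling set, and improved MIS. In: Proc. FOCS (2024).
arXiv:2410.19516

\bibitem{GKM} Ghaffari, M., Kuhn, F., Maus, Y.: On the complexity of local
distributed graph problems. In: Proc. STOC (2017). arXiv:1611.02663

\bibitem{GR} Greb\'ik, J., Rozho\v{n}, V.: Local problems on grids from the
perspective of distributed algorithms, finitary factors, and descriptive
combinatorics. arXiv:2103.08394 (2021)

\bibitem{KSV} Korman, A., Sereni, J.-S., Viennot, L.: Toward more localized local
algorithms: removing assumptions concerning global knowledge.
Distrib. Comput. \textbf{26}, 289--308 (2013). arXiv:1512.03306

\bibitem{KP} Kutten, S., Peleg, D.: Tight fault locality.
SIAM J. Comput. \textbf{30}(1), 247--268 (2000)

\bibitem{LSW} Lenzen, C., Suomela, J., Wattenhofer, R.: Local algorithms:
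self-stabilization on speed. In: Proc. SSS (2009)

\bibitem{LS} Linial, N., Saks, M.: Low diameter graph decompositions.
Combinatorica \textbf{13}, 441--454 (1993)

\bibitem{MR} Miller, G.L., Reif, J.H.: Parallel tree contraction and its
application. In: Proc. FOCS (1985)

\end{thebibliography}
\end{document}
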